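# The Statistical Price of Smooth Ambiguity Aversion: Sharp Lower Bounds for Bayesian DRO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bariletto, Nguyen and Ho propose minimizing the posterior mean of a convex transformation $\phi$ of the risk, as a smooth alternative to max-min distributionally robust optimization (DRO). We determine how well such criteria can adapt to the variance $v$ of the optimal decision's loss. Losses are bounded, and the prior and $\phi$ may depend on the sample size $n$ but not on the loss or the data. With $N$ decisions and confidence $1-\delta\ge 0.9$, let $L=\log(N/\delta)$ lie between a large constant and a small multiple of $n$. Max-min DRO attains excess risk of order $\sqrt{vL/n}+L/n$ for all $v$ at once. We prove that, already with two decisions, the exact smooth criterion misses this benchmark at some $v$ by a factor of order at least $(n/L)^{1/4}$. This holds for every strictly increasing $\phi$ and every prior not concentrated on point masses. The factor is attained by a Dirichlet process with exponential $\phi$. In contrast, a suitably tuned Monte Carlo approximation with polynomially many draws in $N/\delta$ meets the benchmark up to constants. It therefore achieves a guarantee that no exact criterion has.

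## 1. Introduction

A learner who observes $\boldsymbol\xi^n=(\xi_1,\dots,\xi_n)\overset{\text{iid}}{\sim}p_\star$ often seeks a decision $\theta\in\Theta$ with small risk $\mathcal R_{p_\star}(\theta)$, where

$$\mathcal R_p(\theta):=\mathbb E_{\xi\sim p}[h(\theta,\xi)].$$

Decision theory offers two prominent ways to account for ignorance of $p_\star$. Max-min preferences (Gilboa and Schmeidler, 1989) lead to DRO over an ambiguity set. Smooth preferences (Klibanoff et al., 2005) lead to the criterion

$$V_{\boldsymbol\xi^n}(\theta)=\int\phi(\mathcal R_p(\theta))\,Q_{\boldsymbol\xi^n}(\mathrm dp),\tag{1}$$

where $Q_{\boldsymbol\xi^n}$ is a posterior on distributions. Bariletto and Ho (2024) and Bariletto, Nguyen and Ho (2025) develop (1) for Dirichlet process (DP) and hierarchical Dirichlet process (HDP) priors, and implement it by averaging over $M$ posterior draws. Their excess risk bounds consist of the usual bound for empirical risk minimization (ERM) plus terms for the prior and the curvature of $\phi$. This leaves open how much ambiguity aversion can gain.

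For max-min DRO, a gain is well understood. Suppose there are $N$ decisions, losses lie in $[0,1]$, and the loss of the best decision has variance $v$. With $L=\log(N/\delta)$, variance penalization and its DRO formulation have excess risk of order

$$B(v):=\sqrt{vL/n}+L/n\tag{2}$$

with probability $1-\delta$, without knowing $v$ (Maurer and Pontil, 2009; Duchi and Namkoong, 2019). ERM can instead incur excess risk of order $n^{-1/2}$ even when $v=0$.

We ask whether some prior and some $\phi$, chosen independently of the loss and the data, give (1) the same property. Under the standing assumptions of Section 2, we obtain three results.

1. **No such choice exists.** Already for $N=2$, the worst-case excess risks at variance levels $0$ and $v$ have product at least of order $vL/n$. No convexity or continuity of $\phi$ is needed, and the prior need only not be concentrated on point masses. For DP priors the bound holds for every $N$.
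2. **The bound is sharp.** DP and HDP posteriors with concentration at most $L$ and exponential $\phi$ attain it at every $v$. On two-decision problems, no other prior or ambiguity attitude improves on this family by more than a constant.
3. **Monte Carlo approximation removes the obstruction.** With a suitable $M$ polynomial in $N/\delta$, the approximate DP criterion attains (2). It fails to do so when $\log M$ is much smaller or much larger than $L$.

**Related Literature.** Jaiswal et al. (2019) bound optimality gaps for risk-sensitive Bayesian decisions, and Ye (2026) obtains minimax-rate posterior regret bounds under DP priors. Denti and Pomatto (2026) characterize probabilistically sophisticated smooth preferences and relate DP criteria to divergence preferences. Ryabko (2016) proves an impossibility result for all priors in the different setting of sequence prediction. We know of no earlier lower bound on variance adaptation that covers all priors and all $\phi$.

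Our lower bound builds on two existing ideas. The first is that smooth preferences charge a premium proportional to the variance for small gambles, whereas max-min preferences charge one proportional to the standard deviation (Segal and Spivak, 1990; Lang, 2017). This local fact does not settle our question, since $\phi$ may be kinked and may change with $n$. We instead use a global argument in the spirit of the calibration theorem of Rabin (2000). The second idea is that posterior tails cannot be arbitrarily light, and Lemma 3 is a finite-sample relative of a result of Hoffmann et al. (2015).

On the constructive side, maxima over several posterior draws are used for optimism in reinforcement learning (Agrawal and Jia, 2017; Tiapkin et al., 2022). Belomestny et al. (2023) and Perrault et al. (2024) give sharp deviation and moment generating function bounds for Dirichlet means, and our Lemma 6 is an elementary estimate of the same kind. Chen et al. (2026) observe numerically that additional Monte Carlo draws can make a different Bayesian DRO criterion overly conservative.

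Section 2 sets up the problem. Sections 3 and 4 give the lower and upper bounds, Section 5 examines the number of draws, and Section 6 concludes. All proofs are in Appendix A.

## 2. Smooth Rules and Their Excess Risk Profiles

Throughout, $\Xi$ is an infinite Polish space, $N\ge2$, $\delta\in(0,1/10]$, and

$$L:=\log(N/\delta),\qquad C_0\le L\le n/C_0,$$

where $C_0$ is a sufficiently large universal constant. The letters $c$ and $C$ denote positive universal constants that may change from line to line, and $\asymp$ means equality up to such constants.

A *problem* consists of a set $\Theta$ of at most $N$ decisions, a measurable loss $h:\Theta\times\Xi\to[0,1]$, and a distribution $p_\star$. It has *level* $v\in[0,1/4]$ if some minimizer $\theta_\star$ of $\mathcal R_{p_\star}$ satisfies $\operatorname{Var}_{p_\star}h(\theta_\star,\xi)\le v$.

A *smooth rule* has three ingredients:

- a prior $Q$ on the distributions over $\Xi$, with any version $Q_{\boldsymbol\xi^n}$ of its posterior, such that $Q(0<p(A)<1)>0$ for some Borel set $A$;
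- a strictly increasing function $\phi:[0,1]\to\mathbb R$;
- a number of draws $M\in\mathbb N\cup\{\infty\}$.

The condition on $Q$ excludes only priors concentrated on point masses. The triple $(Q,\phi,M)$ may depend on $(n,N,\delta)$, but not on the problem or the sample. The rule outputs a minimizer $\hat\theta$, with arbitrary tie-breaking, of

$$\frac1M\sum_{m=1}^M\phi(\mathcal R_{p^m}(\theta)),\qquad p^1,\dots,p^M\mid\boldsymbol\xi^n\overset{\text{iid}}{\sim}Q_{\boldsymbol\xi^n}.\tag{3}$$

For $M=\infty$, every average over draws is read as a posterior expectation, so that (3) is the exact criterion (1). A *DP rule* is a smooth rule with $Q=\mathrm{DP}(\alpha,p_0)$ and the conjugate posterior (Ferguson, 1973)

$$Q_{\boldsymbol\xi^n}=\mathrm{DP}\Big(\alpha+n,\ \frac{\alpha p_0+np_{\boldsymbol\xi^n}}{\alpha+n}\Big),\tag{4}$$

where $p_{\boldsymbol\xi^n}$ is the empirical distribution.

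We evaluate a rule by its *excess risk profile*

$$\mathcal E(v):=\inf\Big\{r\ge0:\ \mathbb P\big[\mathcal R_{p_\star}(\hat\theta)-\mathcal R_{p_\star}(\theta_\star)>r\big]\le\delta\ \text{ for all problems of level }v\Big\}.$$

The probability covers both the sample and the draws. By definition, $\mathcal E$ is nondecreasing in $v$.

## 3. Performance Limits

To see what to expect, take a DP posterior and $\phi(t)=e^{\lambda t}$. Heuristically, (1) adds to the empirical risk of a decision with variance $v$ a premium of order $\lambda v/n$. The sampling error to be offset has order $\sqrt{vL/n}$. A linear premium falls short of this by as much as $L/\lambda$ at small variances, and overcharges at large ones. We show that no prior and no $\phi$ avoid this trade-off.

### 3.1 Calibrating the Ambiguity Attitude

Only one feature of $\phi$ enters the bound. Define $\psi:=\phi-\phi(1/5)$ and the *steepness*

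$$\Lambda:=\log\frac{\psi(4/5)}{\psi(2/5)}>0.$$

For $\phi(t)=e^{\lambda t}$ we have $\Lambda=\log(1+e^{\lambda/5}+e^{2\lambda/5})$, which lies between $2\lambda/5$ and $2\lambda/5+\log3$. The next lemma compares an arbitrary $\phi$ with exponentials of similar steepness.

**Lemma 1.**

(a) *If $\lambda\ge5\Lambda$, there is $y\in(1/5,3/5]$ such that $\psi(y+x)\le2\psi(y)e^{\lambda x}$ for all $|x|\le1/5$.*

(b) *If $0<\lambda\le\Lambda$, there is $y\in[2/5,4/5]$ such that $\psi(y+x)\ge\frac12\psi(y)e^{\lambda x}$ for all $0\le x\le1/5$.*

### 3.2 Two Consequences of Bayes' Rule

One might try to compensate for $\phi$ through the prior. The next two lemmas rule this out. The first says that a posterior is sometimes confidently too optimistic. Set

$$\ell:=L/100,\qquad\sigma:=\sqrt{\ell/n},\qquad\tau:=n\sigma,$$

so that $\tau\sigma=\ell$ and $10\tau=\sqrt{nL}$.

**Lemma 2.** *Consider any smooth rule if $N=2$, or any DP rule if $N\ge2$. There exist $p_\star$ and Borel sets $A_1,\dots,A_{N-1}$ such that, with $p_\star^n$-probability at least $4\delta$, some $i$ satisfies*

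$$\int e^{\tau[p(A_i)-p_\star(A_i)]}\,Q_{\boldsymbol\xi^n}(\mathrm dp)\le3e^{-2\ell}.\tag{5}$$

The second says that a posterior often retains a Gaussian amount of mass on models that are too pessimistic.

**Lemma 3.** *For any smooth rule and any $t\in[n^{-1/2},1/8]$, there exist $p_\star$ and a Borel set $A$ such that, with $p_\star^n$-probability at least $1/4$,*

$$Q_{\boldsymbol\xi^n}\big(p(A)\ge p_\star(A)+t\big)\ge e^{-51nt^2}.$$

### 3.3 The Lower Bound

A flat $\phi$ cannot correct the optimism in Lemma 2, while a steep $\phi$ overreacts to the tail in Lemma 3. Define

$$\lambda_\phi:=\min\big\{\max\{\Lambda,\sqrt{nL}\},\ n/4\big\},\qquad F_{\lambda,M}(v):=\frac L\lambda+\min\Big\{\frac{\lambda v}n,\sqrt{\frac{v\log M}n}\Big\},$$

where the last minimum equals $\lambda v/n$ if $M=\infty$.

**Theorem 4.** *Consider any smooth rule if $N=2$, or any DP rule if $N\ge2$. Then*

$$\mathcal E(v)\ge c\,F_{\lambda_\phi,M}(v)\qquad\text{for all }v\in[0,1/4].$$

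*If $\log M\le L/200$, then also $\mathcal E(0)\ge c\sqrt{L/n}$.*

For $M=\infty$, multiplying the bounds at $0$ and $v$ eliminates $\phi$.

**Corollary 5.** *Under the assumptions of Theorem 4, the exact criterion satisfies*

$$\mathcal E(0)\,\mathcal E(v)\ge c\,vL/n\qquad\text{for all }v\in[0,1/4].$$

Thus an exact rule that matches the worst-case rate $\sqrt{L/n}$ of ERM gains at most a constant factor at zero variance. An exact rule that attains the rate $L/n$ at zero variance has worst-case excess risk bounded away from zero.

Bariletto et al. (2025) use $\phi(t)=\beta e^{t/\beta}-\beta$, with $\beta\to\infty$ in their asymptotic theory. For every $\beta\ge(nL)^{-1/2}$ we have $\lambda_\phi=\sqrt{nL}$. In that regime, their guarantees cannot be improved beyond order $\sqrt{L/n}$, even when the optimal decision has constant loss.

The case $N=2$ also covers the HDP (Teh et al., 2006), because conditioning on the other groups produces a prior for the group of interest. The hard distributions may have atoms, so this refers to the true HDP posterior and not to its simplified form for samples without ties.

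## 4. Matching Guarantees for DP and HDP Posteriors

The upper bound rests on a two-sided estimate for Dirichlet means.

**Lemma 6.** *Let $p\sim\mathrm{DP}(a,\bar p)$, let $g:\Xi\to[0,1]$ be measurable, and put $Y=\int g\,\mathrm dp-\int g\,\mathrm d\bar p$ and $\bar S=\operatorname{Var}_{\bar p}(g)$. For $0<s\le a/2$,*

$$\frac{s^2\bar S}{12a}-\log2\ \le\ \log\mathbb Ee^{sY}\ \le\ \frac{s^2\bar S}a.$$

The next theorem allows any mixture of the laws (4) over $p_0$. This includes the HDP marginal posterior of a group with sample size $n$ and concentration $\alpha$, whatever the other groups contain.

**Theorem 7.** *There is a universal constant $C_1\ge1$ with the following property. Let $Q_{\boldsymbol\xi^n}$ be the law (4), or a mixture of such laws over $p_0$, with $\alpha\le L$. Let $\phi(t)=e^{\lambda t}$.*

(a) *If $\sqrt{nL}\le\lambda\le n/4$ and $C_1L\le\log M\le\infty$, then $\mathcal E(v)\le C\,F_{\lambda,M}(v)$ for all $v\in[0,1/4]$.*

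(b) *If $\lambda>0$ and $\log M\le C_1L$, then $\mathcal E(1/4)\le C\sqrt{L/n}$.*

In the range of part (a) we have $\lambda_\phi\asymp\lambda$. Theorems 4 and 7 therefore identify the entire profile of these DP rules. In terms of $\beta=1/\lambda$,

$$\mathcal E(v)\asymp\beta L+\min\Big\{\frac v{n\beta},\sqrt{\frac{v\log M}n}\Big\}.$$

They also show that the exponential DP family is optimal among exact smooth rules when $N=2$. Given any prior and any $\phi$, the exact DP rule with $\alpha\le L$ and $\lambda=\lambda_\phi$ does at least as well, up to a universal constant, at every variance level simultaneously.

## 5. The Role of Monte Carlo Approximation

Define the *price of smoothness* with $M$ draws as

$$\rho(M):=\inf\ \sup_{v\in[0,1/4]}\frac{\mathcal E(v)}{B(v)}.$$

The infimum is over all smooth rules with $M$ draws if $N=2$, and over all DP rules with $M$ draws if $N>2$.

**Theorem 8.** *We have*

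$$\rho(M)\asymp\begin{cases}\sqrt{n/L},&\log M\le L/200,\\[4pt]\min\big\{\sqrt{\log M/L},\ (n/L)^{1/4}\big\},&C_1L\le\log M\le\infty.\end{cases}$$

*In particular, $\rho(\infty)\asymp(n/L)^{1/4}$, whereas $\rho(M)\asymp1$ for $M=\lceil(N/\delta)^{C_1}\rceil$. For this $M$ and any posterior as in Theorem 7, the max-min rule that minimizes $\max_{m\le M}\mathcal R_{p^m}(\theta)$ also satisfies $\mathcal E(v)\le CB(v)$ for all $v$.*

When $n/L$ is large, the best attainable performance is therefore not monotone in $M$. A finite set of draws rarely visits regions of posterior mass much below $1/M$, so it misses the tails to which a steep $\phi$ overreacts. For $\lambda$ of order $n$, criterion (3) behaves like a max-min criterion whose ambiguity set consists of the draws. Letting $M\to\infty$ recovers (1) and loses this advantage.

**Remark 9.** For DP rules with finite $M$, Theorem 7 survives stick-breaking truncation, with failure probability $2\delta$. After $T$ steps the unassigned mass has mean $((\alpha+n)/(\alpha+n+1))^T$. If $T\ge(\alpha+n+1)\log(nM/\delta)$, Markov's inequality shows that all $M$ unassigned masses are at most $1/n$ with probability at least $1-\delta$. Truncation then changes every $\mathcal R_{p^m}(\theta)$, and hence the certainty equivalent $U_\lambda$ used in the proof, by at most $1/n$.

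## 6. Conclusion

Smooth and max-min ambiguity aversion have different statistical capabilities. On bounded two-decision problems, every exact smooth criterion loses a factor of order $(n/L)^{1/4}$ in variance adaptation. The exponential DP criterion loses no more than this, and a properly sized Monte Carlo approximation loses only a constant.

The lower bound does not cover priors or attitudes tuned to the loss or the sample, for example by cross-validation. Its hard problems have finite decision sets, so it makes no claim about convex problems alone. The dependence on $\log N$ is proved only for DP priors. Finally, our constants are far from practical, and we do not locate the sharp threshold for $\log M$ between $L/200$ and $C_1L$.

## Appendix A. Technical Proofs

We take $C_0$ large enough that $L\ge540^2$ and $L/n\le1/256$. In particular, $\ell\ge4$ and $\sigma\le1/12$.

Let $\mathsf P=\int p^n\,Q(\mathrm dp)$ be the prior predictive law of the sample. Every version of the posterior satisfies, for measurable $f\ge0$ and $S\subseteq\Xi^n$,

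$$\int_S\Big(\int f\,\mathrm dQ_{\boldsymbol\xi^n}\Big)\mathsf P(\mathrm d\boldsymbol\xi^n)=\int f(p)\,p^n(S)\,Q(\mathrm dp).\tag{6}$$

Given a set $A$, a distribution $p$ with $0<p(A)<1$, and $x\in(0,1)$, define

$$p_{[x]}:=x\,p(\cdot\mid A)+(1-x)\,p(\cdot\mid A^c).$$

Under $p_{[x]}^n$, the count $K:=\#\{j:\xi_j\in A\}$ is $\mathrm{Bin}(n,x)$. The law of the sample given $K$ does not depend on $x$. The $\chi^2$ divergence of $p_{[x']}$ from $p_{[x]}$ is $(x'-x)^2/(x(1-x))$, so the Cauchy–Schwarz inequality gives

$$p_{[x']}^n(S)^2\le p_{[x]}^n(S)\,e^{16n(x'-x)^2/3}\qquad\text{for }x\in[1/4,3/4].\tag{7}$$

We also use the elementary bound

$$1-(1-\pi)^k\ge\tfrac12\min\{1,k\pi\}\qquad(\pi\in[0,1],\ k\in\mathbb N).\tag{8}$$

**Proof of Lemma 1.** Let $g(t)=\psi(t)e^{-\lambda t}$.

(a) For $t\in[3/5,4/5]$,

$$g(t)\le\psi(4/5)e^{-3\lambda/5}=g(2/5)e^{\Lambda-\lambda/5}\le g(2/5).$$

Also $g\le0$ on $[0,1/5]$. Hence the supremum of $g$ over $[0,4/5]$ equals its supremum over $(1/5,3/5]$, and it is positive and finite. Choose $y\in(1/5,3/5]$ with $g(y)$ at least half this supremum. Then $g(y+x)\le2g(y)$ for $|x|\le1/5$.

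(b) For $t\in[4/5,1]$,

$$g(t)\ge\psi(4/5)e^{-\lambda}=g(2/5)e^{\Lambda-3\lambda/5}\ge g(2/5).$$

Hence the infimum of $g$ over $[2/5,1]$ equals its infimum over $[2/5,4/5]$, and it is positive. Choose $y\in[2/5,4/5]$ with $g(y)$ at most twice this infimum. Then $g(y+x)\ge g(y)/2$ for $0\le x\le1/5$. ∎

**Proof of Lemma 2.** We first record that, for $x_0\in[1/4,1/2]$,

$$\mathbb P[\mathrm{Bin}(n,x_0+3\sigma)\le nx_0]\ge\tfrac12e^{-86\ell}.\tag{9}$$

Indeed, Chebyshev's inequality gives $\mathbb P[\mathrm{Bin}(n,x_0-\sigma)\le nx_0]\ge1-1/(4\ell)\ge3/4$. Now apply (7) with $x=x_0+3\sigma$ and $x'=x_0-\sigma$.

*Arbitrary priors, $N=2$.* Fix $A$ with $Q(0<p(A)<1)>0$, and write $q=p(A)$. Let $\mathrm{kl}$ be the Bernoulli Kullback–Leibler divergence. The function

$$G(x):=\int e^{-n\,\mathrm{kl}(x,q)}\,Q(\mathrm dp)$$

is positive and continuous on $[1/4,3/4]$. Let $x_0$ maximize it there. Replacing $A$ by $A^c$ if necessary, assume $x_0\le1/2$. Define the probability measure

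$$\mu(\mathrm dp):=e^{-n\,\mathrm{kl}(x_0,q)}\,Q(\mathrm dp)/G(x_0),$$

which is carried by $\{0<q<1\}$.

*Step 1: the upper tail of $\mu$.* We have the identity

$$\mathrm{kl}(x_0+u,q)=\mathrm{kl}(x_0,q)+\mathrm{kl}(x_0+u,x_0)-u(\operatorname{logit}q-\operatorname{logit}x_0).$$

Take $u=\sigma/4$. Since $G(x_0+u)\le G(x_0)$ and $\mathrm{kl}(x_0+u,x_0)\le16u^2/3$,

$$\int e^{nu(\operatorname{logit}q-\operatorname{logit}x_0)}\,\mathrm d\mu\le e^{\ell/3}.$$

The logit has derivative at least $4$, so $\int_{q>x_0}e^{\tau(q-x_0)}\,\mathrm d\mu\le e^{\ell/3}$. Put $x_1=x_0+\sigma$ and $f(p)=e^{\tau(q-x_1)}\mathbf 1\{q>x_1\}$. Then

$$\mu(q>x_1)\le\int f\,\mathrm d\mu\le e^{-2\ell/3}\le\tfrac12.\tag{10}$$

*Step 2: transfer to the posterior.* Let $\mu'=\mu(\cdot\mid q\le x_1)$. For an integer $0\le k\le nx_0$, define

$$\nu_k:=\int p^n(\cdot\mid K=k)\,\mu'(\mathrm dp),\qquad w_k(q):=\binom nkq^k(1-q)^{n-k}.$$

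On $\{0<q<1\}$, the density of $w_k(q)Q(\mathrm dp)$ with respect to $\mu$ is a constant multiple of $(q/(1-q))^{k-nx_0}$. This is nonincreasing in $q$. Let $\gamma>0$ be the value of the density at $q=x_1$.

The density is at least $\gamma$ on $\{0<q\le x_1\}$. By (10), the restriction of $\mathsf P$ to $\{K=k\}$ is therefore at least $(\gamma/2)\nu_k$. The density is at most $\gamma$ on $\{x_1<q<1\}$, and $w_k(1)=0$. Writing $H(\boldsymbol\xi^n)=\int f\,\mathrm dQ_{\boldsymbol\xi^n}$, we obtain from (6) and (10) that

$$\frac\gamma2\int H\,\mathrm d\nu_k\le\int_{K=k}H\,\mathrm d\mathsf P=\int f(p)\,w_k(q)\,Q(\mathrm dp)\le\gamma\int f\,\mathrm d\mu\le\frac\gamma2.$$

Markov's inequality gives $\nu_k(H\le2)\ge1/2$.

*Step 3: choice of $p_\star$.* Put $q_\star=x_0+3\sigma$. Draw $p\sim\mu'$ and then a sample from $p_{[q_\star]}^n$. The count $K$ is independent of $p$, and given $K=k$ the sample has law $\nu_k$. By Step 2 and (9), the event $\{H\le2\}$ has probability at least

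$$\tfrac14e^{-86\ell}=\tfrac\delta8e^{0.14L}\ge4\delta.$$

The same bound therefore holds for some fixed $p_\star=p_{[q_\star]}$. Finally, $e^{\tau(q-q_\star)}\le e^{-2\ell}(1+f(p))$ for every $p$. Thus $H\le2$ implies (5) with $A_1=A$.

*DP priors, any $N$.* Since $\Xi$ is infinite, it contains $2^{N-1}$ points of total $p_0$-mass at most $1/2$. Label them by $\{0,1\}^{N-1}$, and let $A_i$ contain those whose $i$th coordinate is $1$. Let $p_\star$ make the coordinates independent $\mathrm{Bernoulli}(1/2+3\sigma)$.

If at most $n/2$ observations fall in $A_i$, the posterior mean of $p(A_i)$ is at most $1/2$. By Lemma 6, which is proved independently below, the integral in (5) is then at most $e^{\ell/4-3\ell}$. The counts of the sets $A_i$ are independent. By (8) and (9), some count is at most $n/2$ with probability at least

$$\tfrac12\min\big\{1,\tfrac12(N-1)e^{-0.86L}\big\}\ge\min\big\{\tfrac12,\tfrac\delta8e^{0.14L}\big\}\ge4\delta.\qquad∎$$

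**Proof of Lemma 3.** Fix $A$ with $Q(0<p(A)<1)>0$, and define

$$I_-=\{p:\tfrac12-2t<p(A)<\tfrac12\},\qquad I_+=\{p:\tfrac12<p(A)<\tfrac12+2t\}.$$

Replacing $A$ by $A^c$ if necessary, assume $Q(I_-)\ge Q(I_+)$. Let $\eta=e^{-48nt^2}/8$ and $S=\{\boldsymbol\xi^n:Q_{\boldsymbol\xi^n}(I_+^c)\le\eta\}$. By (6),

$$(1-\eta)\mathsf P(S)\le Q(I_+)\le Q(I_-),\qquad\int_{I_-}p^n(S)\,Q(\mathrm dp)\le\eta\,\mathsf P(S)\le2\eta\,Q(I_-).$$

If $Q(I_-)>0$, choose $p\in I_-$ with $p^n(S)\le2\eta$, and put $p_\star=p_{[1/2+t]}$. Then (7) yields $p_\star^n(S)^2\le2\eta e^{48nt^2}=1/4$.

If $Q(I_-)=0$, then $\mathsf P(S)=0$. Some $p$ with $0<p(A)<1$ therefore has $p^n(S)=0$. The equivalent distribution $p_\star=p_{[1/2+t]}$ also has $p_\star^n(S)=0$.

In either case, with probability at least $1/2$, the posterior gives mass greater than $\eta$ to $I_+^c=\{|p(A)-p_\star(A)|\ge t\}$. One fixed side of this set thus has posterior mass at least $\eta/2\ge e^{-51nt^2}$ with probability at least $1/4$. If it is the lower side, replace $A$ by $A^c$. ∎

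**Proof of Theorem 4.** Replacing $\phi$ by $\psi$ does not change the rule.

*Step 1: a floor for all rules.* We show $\mathcal E(0)\ge\varepsilon:=L/(4n)$ by a standard argument. Label $2^N$ points of $\Xi$ by $\{0,1\}^N$. Let $h(j,\xi)$ be the $j$th coordinate of $\xi$ on these points, and zero elsewhere. In problem $i$, coordinate $i$ vanishes and the others are independent $\mathrm{Bernoulli}(\varepsilon)$. Each problem has level $0$, and every wrong decision costs $\varepsilon$.

Draw $i$ uniformly. Given the sample, $i$ is uniform on the set of coordinates that vanish in all observations. Each other coordinate belongs to this set with probability $(1-\varepsilon)^n\ge e^{-L/2}$. By (8), any rule errs with probability at least $\frac14\min\{1,(N-1)e^{-L/2}\}>\delta$. The same then holds for some fixed $i$.

*Step 2: too little aversion.* Set $\lambda=\max\{5\Lambda,10\tau\}$ and $b=\tau/\lambda\le1/10$. Take $y$ from Lemma 1(a), and take $p_\star,A_1,\dots,A_{N-1}$ from Lemma 2. Consider the losses

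$$h(0,\xi)=y,\qquad h(i,\xi)=y+b\big[\sigma+\mathbf 1_{A_i}(\xi)-p_\star(A_i)\big]\quad(1\le i<N).$$

They lie in $[0,1]$. Decision $0$ is optimal and has variance zero, and every other decision has excess risk $b\sigma=\ell/\lambda$.

Put $X_i(p)=\mathcal R_p(i)-y$, so that $|X_i|\le1/5$. Condition on a sample for which some $i$ satisfies (5). Then $\int e^{\lambda X_i}\,\mathrm dQ_{\boldsymbol\xi^n}\le3e^{-\ell}\le1/4$. By Markov's inequality, $M^{-1}\sum_me^{\lambda X_i(p^m)}<1/2$ with probability at least $1/2$. In that case Lemma 1(a) gives

$$\frac1M\sum_m\psi(\mathcal R_{p^m}(i))<\psi(y),$$

so decision $0$ is not selected. This happens with overall probability at least $2\delta$, and hence $\mathcal E(0)\ge\ell/\lambda$.

If $\Lambda\le n/4$, then $\lambda\le5\lambda_\phi$. If $\Lambda>n/4$, then $\lambda_\phi=n/4$ and Step 1 applies. In both cases,

$$\mathcal E(0)\ge cL/\lambda_\phi.\tag{11}$$

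*Step 3: too few draws.* Suppose $\log M\le L/200=\ell/2$. Use the problem of Step 2 with $y=1/2$ and $b=1/10$. Under (5), Markov's inequality gives $Q_{\boldsymbol\xi^n}(X_i\ge0)\le3e^{-\ell}$. Thus all draws satisfy $X_i(p^m)<0$ with probability at least $1-3e^{-\ell/2}\ge1/2$. Strict monotonicity of $\phi$ then excludes decision $0$, so

$$\mathcal E(0)\ge\sigma/10=\sqrt{L/n}/100.\tag{12}$$

*Step 4: too much aversion.* Now write $\lambda=\lambda_\phi$. By (11) and monotonicity of $\mathcal E$, it remains to prove

$$\mathcal E(v)\ge c\min\big\{\lambda v/n,\ \sqrt{v\log M/n}\big\}.\tag{13}$$

This follows from (11) if $\lambda^2v\le nL$, and from (12) if $\log M\le L/200$. Assume neither holds. Then $\lambda>\sqrt{nL}$, which forces $\lambda\le\Lambda$. Take $y$ from Lemma 1(b), and set

$$b=\frac{\sqrt v}5,\qquad t=\min\Big\{\frac{\lambda b}{108n},\sqrt{\frac{\log M}{54n}}\Big\}.$$

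We have $t\le1/8$ and $nt^2\ge L/540^2\ge1$. Take $p_\star$ and $A$ from Lemma 3, and consider the two losses

$$h(0,\xi)=y,\qquad h(1,\xi)=y+b\big[\mathbf 1_A(\xi)-p_\star(A)-t/2\big].$$

They lie within $1/5$ of $y$, and hence in $[1/5,1]$, where $\psi\ge0$. Decision $1$ is optimal and has variance at most $v$. Decision $0$ has excess risk $bt/2$.

Let $D=\{p:p(A)\ge p_\star(A)+t\}$ and $\eta=e^{-51nt^2}$. For $p\in D$, Lemma 1(b) gives

$$\psi(\mathcal R_p(1))\ge\tfrac12\psi(y)e^{\lambda bt/2}\ge\tfrac12\psi(y)e^{54nt^2}.$$

With probability at least $1/4$, we have $Q_{\boldsymbol\xi^n}(D)\ge\eta$. Since $M\eta\ge e^{3nt^2}\ge8$, Chebyshev's inequality shows that at least a fraction $\eta/2$ of the draws then lies in $D$, with conditional probability at least $1/2$. On this event,

$$\frac1M\sum_m\psi(\mathcal R_{p^m}(1))\ge\tfrac14e^{3nt^2}\psi(y)>\psi(y).$$

The rule therefore selects decision $0$ with probability at least $1/8>\delta$. Hence $\mathcal E(v)\ge bt/2$, which is (13). ∎

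**Proof of Lemma 6.** Put $f=g-\int g\,\mathrm d\bar p$, so that $|f|\le1$ and $|Y|\le1$. The identity of Cifarelli and Regazzini (1990) states that, for $0\le u<1$,

$$\mathbb E(1-uY)^{-a}=\exp\Big(-a\int\log(1-uf)\,\mathrm d\bar p\Big).$$

For $|x|\le1/2$ we have $x+x^2/3\le-\log(1-x)\le x+x^2$. Therefore

$$e^{au^2\bar S/3}\le\mathbb E(1-uY)^{-a}\le e^{au^2\bar S}\qquad(0\le u\le1/2).$$

For the upper bound, take $u=s/a$ and use $e^{sY}\le(1-uY)^{-a}$.

For the lower bound, take $u=s/(2a)$. Considering the two signs of $Y$ gives $(1-uY)^{-a}\le1+e^{sY}$. Since $\mathbb Ee^{sY}\ge1$ by Jensen's inequality, we get $2\mathbb Ee^{sY}\ge e^{s^2\bar S/(12a)}$. ∎

**Proof of Theorem 7.** For a given $\theta$, write $R=\mathcal R_{p_\star}(\theta)$. Let $\hat R$ and $\hat S$ be the mean and variance of $h(\theta,\cdot)$ under $p_{\boldsymbol\xi^n}$, and put $Z=\mathcal R_p(\theta)-\hat R$.

Under the centering measure in (4), the mean of $h(\theta,\cdot)$ is within $L/n$ of $\hat R$. Its variance lies between $\hat S/2$ and $\hat S+L/n$. As $n\le\alpha+n\le2n$, Lemma 6 gives

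$$\frac{s^2\hat S}{48n}-\frac{sL}n-\log2\ \le\ \log\int e^{sZ}\,\mathrm dQ_{\boldsymbol\xi^n}\ \le\ \frac{s^2\hat S}n+\frac{2sL}n\qquad(0<s\le n/2).\tag{14}$$

These bounds do not involve $p_0$, so they also hold for mixtures.

Define the certainty equivalent

$$U_s(\theta):=\frac1s\log\Big(\frac1M\sum_me^{s\mathcal R_{p^m}(\theta)}\Big).$$

The rule minimizes $U_\lambda$, and $U_s$ is nondecreasing in $s$. For finite $M$,

$$U_s(\theta)\le\max_m\mathcal R_{p^m}(\theta)\le U_s(\theta)+\frac{\log M}s.\tag{15}$$

(a) Put $\kappa=240$ and $C_1=4\kappa^2+5$.

*Step 1: no risk is substantially underestimated.* Fix $\theta$. The empirical Bernstein inequality (Maurer and Pontil, 2009, Theorem 4) states that, with probability at least $1-\eta$,

$$R-\hat R\le\sqrt{\frac{2\hat S\log(2/\eta)}{n-1}}+\frac{7\log(2/\eta)}{3(n-1)}.$$

With $\eta=e^{-2L}$, this gives $R-\hat R\le4\sqrt{\hat SL/n}+14L/n$.

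Condition on the sample, and let $s=\min\{\lambda,\kappa\sqrt{nL/\hat S}\}$, with $s=\lambda$ if $\hat S=0$. Applying (14) at $s$ and $2s$ yields

$$\frac{\int e^{2sZ}\,\mathrm dQ_{\boldsymbol\xi^n}}{\big(\int e^{sZ}\,\mathrm dQ_{\boldsymbol\xi^n}\big)^2}\le4e^{(4\kappa^2+2)L}.$$

By Chebyshev's inequality, the average of $e^{sZ}$ over the draws is at least half its posterior mean, except with probability at most $16e^{(4\kappa^2+2)L}/M\le e^{-2L}$. Outside the two exceptional events, (14) gives

$$U_\lambda(\theta)\ge U_s(\theta)\ge R+\Big[\frac{s\hat S}{48n}-4\sqrt{\frac{\hat SL}n}-\frac Ls\Big]-\frac{15L}n.$$

If $s=\lambda$, minimizing over $\hat S\ge0$ shows that the bracket is at least $-193L/\lambda$. Otherwise it equals $(5-4-1/240)\sqrt{\hat SL/n}\ge0$. Hence

$$U_\lambda(\theta)\ge\mathcal R_{p_\star}(\theta)-CL/\lambda.\tag{16}$$

*Step 2: the optimal risk is not substantially overestimated.* Take $\theta=\theta_\star$. Both $h(\theta_\star,\xi)$ and $(h(\theta_\star,\xi)-R)^2$ lie in $[0,1]$ and have variance at most $v$. Bernstein's inequality gives, except with probability $2e^{-2L}$,

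$$\hat R\le R+2\sqrt{vL/n}+2L/n,\qquad\hat S\le\frac1n\sum_j\big(h(\theta_\star,\xi_j)-R\big)^2\le2v+3L/n.$$

Let $s=\min\{\lambda,\sqrt{n\log M/v}\}$, with $s=\lambda$ if $v=0$ or $M=\infty$. By Markov's inequality, the average of $e^{sZ}$ over the draws is at most $e^{2L}$ times its posterior mean, except with probability $e^{-2L}$. Using (14) and $2\sqrt{vL/n}\le sv/n+L/s$, we obtain

$$U_s(\theta_\star)\le R+3sv/n+CL/s.$$

If $s=\lambda$, the right side is at most $R+CF_{\lambda,M}(v)$. If $s<\lambda$, then (15) gives $U_\lambda\le U_s+(\log M)/s$, and

$$\frac Ls\le\frac{\log M}s=\frac{sv}n=\sqrt{\frac{v\log M}n}\le\frac{\lambda v}n.$$

In both cases,

$$U_\lambda(\theta_\star)\le\mathcal R_{p_\star}(\theta_\star)+CF_{\lambda,M}(v).\tag{17}$$

Over all decisions, the exceptional events have total probability at most $(2N+3)e^{-2L}\le\delta$. Combining (16) at $\hat\theta$, the inequality $U_\lambda(\hat\theta)\le U_\lambda(\theta_\star)$, and (17) proves (a).

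(b) Apply the upper bound in (14) to $h$ and to $1-h$, with $s=\sqrt{nL}$. This gives

$$Q_{\boldsymbol\xi^n}(|Z|>x)\le2e^{2L-x\sqrt{nL}}.$$

Take a union bound over the at most $NM$ pairs $(\theta,m)$, and apply Hoeffding's inequality to each $\hat R$. With probability at least $1-\delta$,

$$|\mathcal R_{p^m}(\theta)-\mathcal R_{p_\star}(\theta)|\le C\sqrt{L/n}\qquad\text{for all }\theta\text{ and }m.$$

The same bound holds for $U_\lambda(\theta)$, which lies between the smallest and largest of the $\mathcal R_{p^m}(\theta)$. This proves (b). ∎

**Proof of Theorem 8.** For $\log M\le L/200$, combine the last claim of Theorem 4 with Theorem 7(b), using $B(v)\ge B(0)=L/n$.

Now let $\log M\ge C_1L$, and put $\lambda_0=n^{3/4}L^{1/4}\in[\sqrt{nL},n/4]$. Theorem 4 gives

$$\frac{\mathcal E(0)}{B(0)}\ge\frac{cn}{\lambda_\phi},\qquad\frac{\mathcal E(1/4)}{B(1/4)}\ge c\min\Big\{\frac{\lambda_\phi}{\sqrt{nL}},\sqrt{\frac{\log M}L}\Big\}.$$

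The lower bound on $\rho(M)$ follows from the first inequality when $\lambda_\phi\le\lambda_0$, and from the second otherwise. The upper bound follows from Theorem 7(a), because

$$F_{\lambda_0,M}(v)\le(n/L)^{1/4}B(v),\qquad F_{n/4,M}(v)\le4\sqrt{\log M/L}\;B(v).$$

Finally, take $M=\lceil(N/\delta)^{C_1}\rceil$. By (15), $\max_m\mathcal R_{p^m}$ and $U_{n/4}$ differ by at most $CL/n$. Thus (16) and (17), with $\lambda=n/4$, hold for the max-min criterion as well, and they give $\mathcal E(v)\le CB(v)$. ∎
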